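# A SHORT PROOF OF THE TIGHT BOUND FOR SUM-UP ROUNDING WITH VANISHING CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sum-up rounding turns a relaxed control with $M$ components into a binary one. Manns, Kirches, and Lenders showed that its variant for vanishing constraints has an integrated control deviation of at most $\lfloor M/2\rfloor$ times the largest interval length of the rounding grid. We give a short, self-contained proof that consists of one extremal choice and one identity. It applies to every relaxed control, every grid, and every way of breaking ties. It yields the sharp constant $(M-1)/2$, which those authors conjectured and which is known from the carpool problem. For problems with Lipschitz data, we also recover their result that the constraint violation vanishes under grid refinement, with a linear rate.

*Mathematics Subject Classification.* Primary 90C59; Secondary 49M20, 49M25.

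*Key words and phrases.* Sum-up rounding, vanishing constraints, carpool problem, maximum principle.

## 1. Introduction

In a mixed-integer optimal control problem, a differential equation is steered by a control with values in a finite set $V=\{v_1,\dots,v_M\}$. A common strategy is to solve a continuous relaxation and round its solution. For problems with mixed state-control constraints, Manns, Kirches, and Lenders [7] study the relaxation

$$
\begin{aligned}
\min_{x,\alpha}\ \ & j(x)\\
\text{s.t.}\ \ & \dot x(t)=\textstyle\sum_{i=1}^M\alpha_i(t)f(x(t),v_i),\qquad x(0)=x_0,\\
& \alpha(t)\in[0,1]^M,\qquad \textstyle\sum_{i=1}^M\alpha_i(t)=1,\\
& 0\le\alpha_i(t)\,c(x(t),v_i),\qquad 1\le i\le M,
\end{aligned}
\tag{RC}
$$

with all constraints imposed for a.a. $t\in[0,T]$. The state $x$ is a Lipschitz function from $[0,T]$ into an open set $D_x\subset\mathbb R^{n_x}$. The maps $f(\cdot,v_i):D_x\to\mathbb R^{n_x}$ and $c(\cdot,v_i):D_x\to\mathbb R^{n_c}$ are Lipschitz, and $j$ is continuous on $L^2((0,T),\mathbb R^{n_x})$. We write $(\mathrm{BC}_\delta)$ for the problem in which $\alpha$ is replaced by a $\{0,1\}^M$-valued control $\omega$, and the lower bound $0$ in the last constraint by $-\delta$.

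The passage from (RC) to $(\mathrm{BC}_\delta)$ rests on an estimate

$$
\sup_{t\in[0,T]}\left\|\int_0^t\alpha(s)-\omega(s)\,\mathrm ds\right\|_\infty\le C\bar\Delta,
\tag{P}
$$

where $\bar\Delta$ is the largest interval length of the rounding grid. Sager's sum-up rounding satisfies such an estimate [9, 10], but it may activate a component on an interval where that component of $\alpha$ vanishes. The variant SUR-SOS-VC forbids this. It was introduced in [5], where (P) is proved with $C=M+1$.

The main result of [7], Theorem 3.4, improves the constant to $\lfloor M/2\rfloor$, and the value $(M-1)/2$ is conjectured there. The proof starts from the bound of [5] and determines the worst-case sums of the largest deviations. For this, it extends the input by two construction algorithms, whose termination requires a spectral analysis.

On equidistant grids, the same rounding task is known as the (generalized) carpool problem, which goes back to Fagin and Williams [4]. Ajtai et al. [1] prove the constant $(M-1)/2$ for the greedy rule when the active components have equal shares. They represent the deviations as net flows in an auxiliary weighted digraph, which is updated after each step. Coppersmith et al. [3] treat arbitrary shares and show that $(M-1)/2$ is the optimal online constant; see also the account in [6, §2].

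The closest argument that we know is due to Bansal, Prabhu, Singla, and Sundaram [2, §3]. In the present terms, they allow arbitrary interval lengths and two active components with equal shares. They obtain $C=M/2$ along with a cube-root bound in the number of steps. Their Lemma 3.4 relates the sums of the $r-1$, $r$, and $r+1$ largest deviations, and their Lemma 3.3 propagates this relation by an induction over first hitting times.

**1.1. Contributions.** We prove (P) for SUR-SOS-VC with $C=(M-1)/2$ for all relaxed controls and all grids. This contains [7, Theorem 3.4] and confirms the value conjectured there.

Our contribution is the short proof. We subtract a quadratic penalty from the sum of the deviations over an index set, and maximize over the set and the time simultaneously. One identity then shows that the maximum is attained at time zero. The proof needs no a priori bound, ordering of entries, auxiliary graph, modified input, or induction, and it treats both signs at once.

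Several ingredients have precedents. The constant appears in [1, 3]. The inequalities of Lemma 3.1 are the cut inequalities of the flow representation in [1]. Sums of deviations are central to [7], and the comparison of a set with a larger and a smaller one occurs in [2, Lemma 3.4]. Maximizing after subtracting a barrier is the usual device behind maximum principles. We were not able to consult the proof in [3], so our comparison of proofs does not extend to it.

**1.2. Structure of the Article.** Section 2 states the algorithm and the bound, and deduces the approximation property for (RC). Section 3 proves the bound without using any result from the literature. Section 4 shows that the constant is sharp, and Section 5 concludes.

**1.3. Notation.** Let $[M]:=\{1,\dots,M\}$, and let $e_i$ be the $i$-th unit vector of $\mathbb R^M$. For $z\in\mathbb R^M$ and $S\subset[M]$, put $z(S):=\sum_{i\in S}z_i$. The cases $S=\emptyset$ and $S=[M]$ are included.

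A *relaxed control* is a measurable function $\alpha$ on $[0,T]$ with $\alpha(t)\in[0,1]^M$ and $\sum_i\alpha_i(t)=1$ a.e. For a grid $0=t_0<\dots<t_N=T$, we set

$$
h_n:=t_n-t_{n-1},\qquad \bar\Delta:=\max_{n\in[N]}h_n,\qquad \alpha_n:=\frac1{h_n}\int_{t_{n-1}}^{t_n}\alpha(t)\,\mathrm dt .
$$

The entries $\alpha_{n,i}$ of the vector $\alpha_n$ are nonnegative and sum to one.

## 2. Statement of the Result

We first recall the algorithm from [5, 7].

**Algorithm 2.1** (SUR-SOS-VC). Given a relaxed control $\alpha$ and a grid, set $\phi_0:=0\in\mathbb R^M$. For $n=1,\dots,N$:

1. Set $\gamma_n:=\phi_{n-1}+h_n\alpha_n$ and $F_n:=\{i\in[M]:\alpha_{n,i}>0\}$.
2. Choose a rounding index $p_n\in\arg\max\{\gamma_{n,i}:i\in F_n\}$.
3. Set $\omega_n:=e_{p_n}$ and $\phi_n:=\gamma_n-h_n\omega_n$.

Return the control $\omega$ that equals $\omega_n$ on $[t_{n-1},t_n)$, with $\omega(T):=\omega_N$.

In [7], ties in step 2 go to the smallest index. We allow any choice.

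**Theorem 2.2.** *For every relaxed control $\alpha$ and every grid, the output $\omega$ of Algorithm 2.1 satisfies $\omega(t)\in\{0,1\}^M$ and $\sum_i\omega_i(t)=1$ for all $t$, and*

$$
\sup_{t\in[0,T]}\left\|\int_0^t\alpha(s)-\omega(s)\,\mathrm ds\right\|_\infty
\le\frac{M-1}{2}\,\bar\Delta\le\left\lfloor\frac M2\right\rfloor\bar\Delta .
\tag{2.1}
$$

The proof is given in Section 3. As in [7, Theorem 3.5], the bound implies that feasible points of (RC) can be approximated by rounding. We include a quantitative version for completeness. Its state estimate follows the argument of [10].

**Theorem 2.3.** *Let $f$, $c$, and $j$ be as in Section 1, and let $(x,\alpha)$ be feasible for* (RC). *There are constants $K_1,K_2$ such that the following holds on every grid with sufficiently small $\bar\Delta$. The state $y$ that belongs to the output $\omega$ of Algorithm 2.1 exists on $[0,T]$, and*

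1. *$\|x(t)-y(t)\|_\infty\le K_1\bar\Delta$ for all $t\in[0,T]$;*
2. *$(y,\omega)$ is feasible for $(\mathrm{BC}_\delta)$ whenever $\delta\ge K_2\bar\Delta$.*

*In particular, $j(y)\to j(x)$ as $\bar\Delta\to0$.*

*Proof.* Let $L$ be a common Lipschitz constant of all $f(\cdot,v_i)$ and $c(\cdot,v_i)$ in the maximum norms. A real-valued Lipschitz function on a subset of a metric space extends to the whole space with the same constant [8]. We extend each $f(\cdot,v_i)$ componentwise in this way and let $y$ solve the extended state equation for $\omega$ on $[0,T]$.

Put $g_i(t):=f(x(t),v_i)$ and $B:=\max_{i,t}\|g_i(t)\|_\infty$. Then $x$ is $B$-Lipschitz and $g_i$ is $LB$-Lipschitz. With $\Phi(t):=\int_0^t(\alpha-\omega)\,\mathrm ds$, integration by parts gives

$$
x(t)-y(t)=\sum_{i=1}^M\left(\Phi_i(t)g_i(t)-\int_0^t\Phi_i\,\dot g_i\,\mathrm ds\right)
+\int_0^t\sum_{i=1}^M\omega_i\big(f(x,v_i)-f(y,v_i)\big)\,\mathrm ds .
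$$

By (2.1), the first sum has norm at most $\frac12M(M-1)B(1+LT)\bar\Delta$. The last integral has norm at most $L\int_0^t\|x-y\|_\infty\,\mathrm ds$. Grönwall's inequality yields (1) with

$$
K_1:=\tfrac12M(M-1)B(1+LT)e^{LT}.
$$

Since $x([0,T])$ is a compact subset of $D_x$, the function $y$ stays in $D_x$ for small $\bar\Delta$ and solves the original equation. The convergence of $j(y)$ follows from (1) and the continuity of $j$.

For (2), only the case $\omega_i(t)=1$ needs attention. Then $i\in F_n$ for the grid interval that contains $t$, so $\alpha_i>0$ on a subset of positive measure of that interval. By feasibility for (RC), the interval contains a point $s$ with $c(x(s),v_i)\ge0$. Since $\|y(t)-x(s)\|_\infty\le(K_1+B)\bar\Delta$, every entry of $c(y(t),v_i)$ is at least $-K_2\bar\Delta$, where $K_2:=L(K_1+B)$. □

## 3. Proof of Theorem 2.2

Section 3.1 reduces the claim to the grid points. Section 3.2 motivates the argument, and Section 3.3 carries it out.

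**3.1. A Discrete View on (2.1).** By construction, the values of $\omega$ are unit vectors, and

$$
\phi_n=\sum_{k=1}^nh_k(\alpha_k-\omega_k)=\int_0^{t_n}\alpha(s)-\omega(s)\,\mathrm ds,
\qquad \phi_n([M])=0 .
\tag{3.1}
$$

On each grid interval, the function $\omega_i$ is constantly $0$ or constantly $1$, while $0\le\alpha_i\le1$ a.e. Hence $t\mapsto\int_0^t(\alpha_i-\omega_i)\,\mathrm ds$ is monotone on that interval. It therefore suffices to show

$$
|\phi_{n,i}|\le\frac{M-1}2\,\bar\Delta\qquad\text{for all }0\le n\le N\text{ and }i\in[M].
\tag{3.2}
$$

**3.2. Key Idea.** We bound $\phi_n(S)$ for all index sets $S$. This sum can grow only if the algorithm prefers an index $p$ outside $S$ to an admissible index $q$ inside $S$. In that case $\phi_{n,p}-\phi_{n,q}\ge-\bar\Delta$. The left-hand side is the second difference of $\phi_n$ along the chain $S\setminus\{q\}\subset S\subset S\cup\{p\}$. So we compare $\phi_n(S)$ with the parabola in $|S|$ that has second difference $-\bar\Delta$ and vanishes at $0$ and $M$.

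**3.3. Establishing the Bound.**

**Lemma 3.1.** *For all $0\le n\le N$ and all $S\subset[M]$,*

$$
\Psi_n(S):=\phi_n(S)-\frac{\bar\Delta}2\,|S|\,(M-|S|)\le0 .
$$

*Proof.* Among the finitely many pairs $(n,S)$ that maximize $\Psi_n(S)$, choose one for which $n+|S|$ is smallest. Since $\Psi_0\le0$, it suffices to show that $n=0$. Suppose that $n\ge1$, and let $p:=p_n$.

The pair $(n-1,S)$ is not a maximizer, so

$$
0<\Psi_n(S)-\Psi_{n-1}(S)=h_n\big(\alpha_n(S)-e_p(S)\big).
$$

As $\alpha_n(S)\le1$, this forces $p\notin S$ and $\alpha_{n,q}>0$ for some $q\in S$. Then $q\in F_n$, and the rounding rule gives $\gamma_{n,p}\ge\gamma_{n,q}$.

The pair $(n,S\setminus\{q\})$ is not a maximizer either, and $\Psi_n(S\cup\{p\})\le\Psi_n(S)$. Using $\phi_{n,p}=\gamma_{n,p}-h_n$ and $\phi_{n,q}=\gamma_{n,q}$, we obtain

$$
\begin{aligned}
0&>\Psi_n(S\cup\{p\})+\Psi_n(S\setminus\{q\})-2\Psi_n(S)\\
&=\phi_{n,p}-\phi_{n,q}+\bar\Delta\\
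&=(\gamma_{n,p}-\gamma_{n,q})+(\bar\Delta-h_n)\ \ge\ 0,
\end{aligned}
$$

a contradiction. □

*Proof of Theorem 2.2.* Apply Lemma 3.1 to $S=\{i\}$ and to $S=[M]\setminus\{i\}$. By (3.1), this gives

$$
\phi_{n,i}\le\frac{M-1}2\,\bar\Delta
\qquad\text{and}\qquad
-\phi_{n,i}=\phi_n([M]\setminus\{i\})\le\frac{M-1}2\,\bar\Delta,
$$

which is (3.2). □

## 4. Construction of Nearly Extremal Controls

It is known that the constant cannot be lowered, see [3, 5]. We give a brief verification, which combines the step in case C of [7, Algorithm 6.1] with the quadratic potential of [1].

**Proposition 4.1.** *Let $M\ge2$ and $0<\theta<1$. There are an equidistant grid and a relaxed control for which Algorithm 2.1, with ties going to the smallest index, yields $\|\phi_N\|_\infty>\theta\,\frac{M-1}2\,\bar\Delta$.*

*Proof.* We use intervals of length one and rescale time at the end. Suppose that $d:=\phi_{n-1,a}-\phi_{n-1,b}$ satisfies $|d|\le\theta$ for some indices $a\ne b$, as is the case for $n=1$. We then append an interval on which $\alpha$ has the constant value

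$$
\alpha_n:=\tfrac{1-d}2\,e_a+\tfrac{1+d}2\,e_b .
$$

This gives $F_n=\{a,b\}$ and $\gamma_{n,a}=\gamma_{n,b}$, hence $|\phi_{n,a}-\phi_{n,b}|=1$. The sum of these two entries is unchanged, and so are all other entries. Therefore

$$
\|\phi_n\|_2^2-\|\phi_{n-1}\|_2^2=\tfrac12(1-d^2)\ge\tfrac12(1-\theta^2).
$$

The vectors $\phi_n$ are bounded by Theorem 2.2, so the construction stops after some number $N$ of steps. At that point any two entries of $\phi_N$ differ by more than $\theta$. The largest and the smallest then differ by more than $\theta(M-1)$, which proves the claim. □

## 5. Concluding Remarks

The bound of [7] for SUR-SOS-VC follows, with the sharp constant $(M-1)/2$, from a maximum principle on pairs of a grid point and an index set.

The proof of Lemma 3.1 uses the rounding rule only through the inequality $\gamma_{n,p_n}\ge\gamma_{n,q}$ for indices $q$ with $\alpha_{n,q}>0$. Theorem 2.2 thus remains valid for all admissible sets $F_n\supset\{i:\alpha_{n,i}>0\}$, that is, under Assumption 5.4 of [7]. The restriction of the rounding index to the support of $\alpha_n$ is what gives the feasibility statement in Theorem 2.3.
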